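# Adversarial Tampering Can Be Corrected at Capacity Without Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jha, Mahloujifar and Mahmoody showed how to wrap any learning problem so that tampering by a polynomial-time attacker is *detected*. An error-correcting code would even *correct* the tampering, but only by moving similar instances far apart. We ask whether a wrapper can correct tampering while keeping similar instances close. Against unbounded attackers this is impossible.

We show that against polynomial-time attackers it is possible, and that over large alphabets it costs nothing in rate. From any one-way function we construct codes over a constant-size alphabet that correct any fraction $p<1/2$ of efficiently computed errors at rate arbitrarily close to $1-p$. Both bounds are optimal. Yet changing one bit of the message, or of the encoder's coins, changes at most $n^{\alpha}$ symbols of the codeword, for any desired $\alpha>0$. Under subexponential hardness it changes only $\operatorname{polylog}(n)$ symbols. The decoder is public and deterministic, and there is no setup. Over the binary alphabet we obtain constant rate for every $p<1/4$.

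As a consequence, every learning problem has a constant-rate encoding that inherits its information-theoretic vulnerability and its concentration of measure, and on which its classifiers become computationally robust without tamper detection. Conversely, such codes imply one-way functions.

## 1 Introduction

A classifier is robust if small perturbations of a test instance do not lead it to a wrong label. For many distributions this goal is ruled out by geometry. Differently labeled instances may lie close together, or concentration of measure may place most instances near every decision boundary [FFF18, MDM19]. For product distributions, the resulting adversarial examples can even be found efficiently [EMM20].

**Can a wrapper help?** Garg, Jha, Mahloujifar and Mahmoody [GJMM20] showed that adversarial examples may exist and still be hard to find. Their first construction wraps an arbitrary problem by attaching to each instance $x$ a short signature and an encoded verification key. Once the key is fixed, close instances have close wrappings. However, the classifier can only detect tampering, and an attacker can force it to abstain by damaging the signature. Their second construction never abstains, but it is not a wrapper for arbitrary problems, and it stores $x$ under an error-correcting code.

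**Why not simply encode the instance?** Replacing $x$ by its encoding under a good code makes every classifier robust, even against unbounded attackers. It does so by discarding the geometry of the data, since two instances that differ in one bit now differ in a constant fraction of their positions. This leads to our question.

> *Can a wrapper undo a constant fraction of adversarial changes, while mapping neighboring instances to nearly identical strings?*

The answer might seem to be negative even for efficient attackers. If only a few positions are sensitive to the bit $x_i$, then erasing them destroys $x_i$. Moreover, a public decoder knows nothing that the attacker does not know.

### 1.1 Our Results

**From computational hardness to correction without distance.** We answer the question positively. Call a randomized encoder *$L$-local* if changing one bit of its message or coins changes at most $L$ output symbols. Assuming one-way functions, we construct $n^\alpha$-local encoders of $n$-bit messages, for any constant $\alpha>0$. A public decoder recovers the entire message after any efficient attacker has changed a fraction $p$ of the symbols (Theorem 5).

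| Alphabet | Tolerance | Rate, up to any constant loss |
|---|---|---|
| large constant size | any $p<1/2$ | $1-p$ |
| binary | any $p<1/4$ | the Zyablov rate for distance $2p$ |

With subexponentially hard one-way functions, the locality is $\operatorname{polylog}(n)$. These codes therefore correct linearly many errors while having polylogarithmic minimum distance.

**What does this give for learning?** Wrap any learning problem with the binary code. Each efficient classifier for the original problem then keeps its accuracy against efficient attackers who change almost a quarter of the bits, and it never abstains. At the same time, the geometric obstacles to robustness survive up to the factor $L$ (Theorem 12). For instance, suppose the original instances are uniform and the labels are balanced bits. Then an unbounded attacker reduces *every* non-abstaining classifier for the wrapped problem to the accuracy of a coin toss, with $O(L\sqrt{n\log n})$ changes.

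**From correction without distance back to hardness.** Any code whose locality is at most the number of errors it corrects yields a one-way function, whatever its rate (Theorem 13). Our assumption is thus minimal. The rate $1-p$ and the thresholds $1/2$ and $1/4$ are optimal even without locality, and the locality must be $\omega(\log n)$ (Proposition 14). We do not claim that the binary rate is optimal.

**What does the attacker see?** The attacker knows the message, its encoding and all algorithms, but not the encoder's coins. As in [GJMM20], every encoding uses fresh coins. Some such restriction is necessary, because an attacker who sees encodings of two neighboring messages under the same coins can substitute one for the other.

**Other related work.** Codes for efficient channels go back to Lipton [Lip94], who used a shared secret, and to Micali, Peikert, Sudan and Wilson [MPSW05], who used a trusted public key. The closest result to ours is due to Silbak and Wichs [SW25]. From one-way functions and with no setup, they achieve rate near $1-p$ for all $p<1/2$ over constant-size alphabets. Their encoder is not local. We achieve the same rate and tolerance under the same assumption, with locality added.

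Locality in the message is known as *update efficiency* [ASV10]. Mazumdar, Chandar and Wornell [MCW14] attain capacity with logarithmic update efficiency against random noise. Against worst-case errors, update efficiency is at least the minimum distance. Chandran, Kanukurthi and Ostrovsky [CKO14] circumvent this by limiting corruption of recently written positions, and they also study a variant with shared secret state. Their codes support sequences of updates and local decoding, which we do not address. To our knowledge, no earlier code with a public decoder combines sublinear locality with correction of a constant fraction of arbitrary, efficiently computed errors.

In learning, Garg et al. [GJMMW22] removed tamper detection using signatures and list decoding. Their task still has an information-theoretically robust classifier, although a large one.

#### 1.1.1 Techniques

*Initial attempt.* Split the encoding into cells and sign each cell, so that an efficient attacker can only erase cells. Then store each bit $x_i$ in a few cells. This is local, but the attacker can erase exactly those cells. Choosing them at random does not help, because the decoder, and hence the attacker, must be able to find them.

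*Storing data in locations.* We let the attacker erase them. The pair $(i,x_i)$ is signed, and the signed record is inserted into a Bloom filter [Blo70]. That is, a few positions *determined by the record itself* are set to one. The decoder treats erased positions as ones and lists all records consistent with the result. Erasures can only lengthen this list, and the true record is always on it.

If the positions are chosen by a disperser, the list stays polynomially short and can be generated prefix by prefix. The signature then identifies the true record. To create an ambiguity, the attacker would have to cover the positions of a signed record for $1-x_i$. There are few such positions, but finding them amounts to forging a signature.

*Actual construction.* The filter has poor rate. We therefore store $x$ directly, together with a cascade of sparse syndromes, and put only the last syndrome in the filter. The cascade is stopped early enough to remain local.

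A single signing key would influence the entire output, so each cell gets its own. Neighbors in an expander certify one another, which lets the decoder recognize the surviving cells as one giant component. The keys of erased cells are recovered from a cycle of certificates stored in the filter. Finally, list decoding and an expander shuffle turn a fraction $p$ of errors into a small fraction of erased cells.

Several ingredients are borrowed:

- Pruning a list by signatures is from [MPSW05], and sending a robustly encoded key is from [GJMM20, SW25].
- The cascade is Spielman's [Spi96], and the shuffle is due to Alon, Edmonds and Luby [AEL95].
- Certificate chains appear in [NY89], and the giant component argument follows [AC88].
- In group testing, extractors were used against false positives in [Che09], and decoding by prefixes appears in [CN20, PS20].

## 2 Defining Local Wrappers and Computational Risk

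**Notation.** We write $\mathsf{HD}$ for Hamming distance, $[m]$ for $\{1,\dots,m\}$, and $H_2$ for binary entropy. Logarithms are binary unless written $\ln$. Efficient attackers are circuits of size $\operatorname{poly}(n)$, and one-way functions are secure against polynomial-size circuits. A one-way function is *subexponentially hard* if, for some $c>0$ and all large input lengths $\lambda$, circuits of size $2^{\lambda^c}$ invert it with probability at most $2^{-\lambda^c}$.

**Definition 1 (Local wrappers).** A *wrapper* over a fixed finite alphabet $\mathcal A$ is a pair of deterministic algorithms, given $n$ and running in time $\operatorname{poly}(n)$,
$$\mathsf{Enc}:\{0,1\}^n\times\{0,1\}^{\rho}\to\mathcal A^N,\qquad \mathsf{Dec}:\mathcal A^N\to\{0,1\}^n .$$
Its *rate* is $n/(N\log|\mathcal A|)$.

- It is *$L$-local* if, for every $(x,r)$, changing one bit of $(x,r)$ changes at most $L$ symbols of $\mathsf{Enc}(x;r)$.
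- It has *tolerance $p$* if for every polynomial $s$ there is a negligible function $\operatorname{negl}$ such that, for every $x$ and every circuit $\mathsf A$ of size $s(n)$,
$$\Pr_r\big[\,w=\mathsf{Enc}(x;r);\ w'=\mathsf A(w):\ \mathsf{HD}(w,w')\le pN\ \wedge\ \mathsf{Dec}(w')\ne x\,\big]\le\operatorname{negl}(n).$$

The circuit $\mathsf A$ may depend on $x$, and it may run $\mathsf{Enc}$ and $\mathsf{Dec}$ itself.

**Definition 2 (Adversarial risk [GJMM20]).** A problem $\mathsf Q$ is a family of distributions over labeled instances $(x,y)$, with labels in $\mathcal Y$. A classifier $h$ outputs a label or the tamper-detection symbol $\star$. Its risk is $\mathsf{Risk}_{\mathsf Q}(h)=\Pr[h(x)\neq y]$.

An attacker with budget $b$ receives a random $(x,y)$, has oracle access to $h$ and to fresh samples, and outputs $x'$. It wins if $x'=x$ and $h(x)\ne y$, or if $\mathsf{HD}(x,x')\le b$ and $h(x')\notin\{y,\star\}$. The best winning probability of an unbounded attacker is $\mathsf{AdvRisk}_{\mathsf Q,b}(h)$. The *computational risk* at budget $b$ is at most $R$ if every efficient attacker wins with probability at most $R+\operatorname{negl}(n)$.

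## 3 From Computational Hardness to Correction Without Distance

We first construct the wrapper and then apply it to learning problems. The standard tools we use are stated in Appendix A.

### 3.1 Local Wrappers of Optimal Rate

**Constants.** We treat both alphabets together.

- In the *large-alphabet case*, $0<p<1/2$. Set $\delta=1$ and $q=p$.
- In the *binary case*, $0<p<1/4$. Choose $\delta\in(2p,1/2)$ and set $q=2p/\delta$.

Fix $\varepsilon\in(0,1/4]$ with
$$2p+2\varepsilon<\delta\qquad\text{and}\qquad q+4\varepsilon<1. \tag{1}$$
Let $d_0\geq 2$ and $\beta$ be given by Lemma A.2, decreasing $\beta$ so that $\beta\le\varepsilon$. Put $\theta=\varepsilon\beta/4$, and let $d$ be given by Lemma A.3. Let $\Sigma_0$ be the alphabet of Lemma A.4 for radius $q+2\varepsilon$, and let $\Sigma_1$ be the alphabet of Lemma A.5. Set $\Sigma=\Sigma_0^d\times\Sigma_1$.

By repeating the permutations of Lemma A.3 we may take $d$ as large as we wish. In particular, we assume $\log|\Sigma_1|\le\varepsilon d\log|\Sigma_0|$.

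In the large-alphabet case, let $\mathcal A=\Sigma$ and let $\varphi$ be the identity. In the binary case, let $\varphi$ be a fixed binary code with message set $\Sigma$, relative distance at least $\delta$, and rate at least $1-H_2(\delta)-\varepsilon$. For large $d$ it exists by the Gilbert–Varshamov bound. Constants hidden by $O(\cdot)$ depend only on $p,\delta,\varepsilon$.

**Lengths.** We use the signature scheme of Lemma A.1 with length $\ell$, where $\log n\le\ell\le n^{\alpha_0}$ for a sufficiently small constant $\alpha_0$. Throughout, $n$ is sufficiently large.

Let $M$ be the power of two in $(\varepsilon n/2,\varepsilon n]$. Lemma A.6 assigns to each string $s$ of length at most $3\ell$ a set $\Gamma(s)\subseteq[M]$ of size at most $\Delta=\ell^{O(1)}$. Let $m$ be the largest power of two not exceeding $M/(\ell^2\Delta)$. Then $m$ divides $M$, and
$$\ell^2\le n/m\le\ell^{O(1)}. \tag{2}$$
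In particular, $m\to\infty$. Let $\pi_1,\dots,\pi_d$ be the permutations of $[m]$ from Lemma A.3. We call $c$ and $\pi_a(c)$ *neighbors*.

Define $n_0=m\lceil n/m\rceil$ and $n_{j+1}=m\lceil\varepsilon n_j/m\rceil$. By induction, $n_j\le\varepsilon^jn+2m$. Let $J$ be the least integer with $\varepsilon^Jn\le m$. Then $n_J\le 3m$, and $J=O(\log\ell)$ by (2).

Let $G_j$ be the matrix of Lemma A.2 with $n_j$ columns, extended by zero rows to have $n_{j+1}$ rows. For a string $v$ whose length is divisible by $m$, write $v[c]$ for the $c$-th of its $m$ equal pieces.

**Construction 3 (The encoder).** The input is $x\in\{0,1\}^n$ and $r=(r_1,\dots,r_m)\in(\{0,1\}^\ell)^m$. Indices $c\in[m]$ are taken cyclically.

1. *Keys.* Let $(\mathsf{sk}_c,\mathsf{vk}_c)=\mathsf{KGen}(r_c)$.

2. *Syndromes.* Pad $x$ with zeros to obtain $x^0\in\mathbb F_2^{n_0}$. Let $x^{j+1}=G_jx^j$ for $0\le j<J$.

3. *Links and filter.* Let
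$$\mathsf{link}_c=\big(x^J[c],\ \mathsf{vk}_{c+1},\ \mathsf{Sign}(\mathsf{sk}_c,(0,x^J[c],\mathsf{vk}_{c+1}))\big).$$
All links have the same length, at most $2\ell+3\le3\ell$. Let $F\in\{0,1\}^M$ be the indicator of the union of the sets $\Gamma(s)$, over all nonempty prefixes $s$ of all links.

4. *Cells.* Let $z_c=(x^0[c],\dots,x^{J-1}[c],F[c])$ and $V_c=(\mathsf{vk}_{\pi_a(c)},\mathsf{vk}_{\pi_a^{-1}(c)})_{a\in[d]}$. Let
$$\mathsf{cell}_c=\big(\mathsf{vk}_c,\ V_c,\ z_c,\ \mathsf{Sign}(\mathsf{sk}_c,(1,V_c,z_c))\big).$$
Denote the common length of the cells by $D$.

5. *Blocks.* Take the code of Lemma A.4 with message length $D$ and radius $q+2\varepsilon$, and pad its length to the next multiple $Bd$ of $d$. This gives a code $C:\{0,1\}^D\to\Sigma_0^{[B]\times[d]}$ of rate at least $1-q-4\varepsilon$ that is list-decodable at radius $q+\varepsilon$. Since $B=\Theta(D)=\Omega(\ell^2)$, Lemma A.5 gives a code $K:\{0,1\}^\ell\to\Sigma_1^B$ of relative distance at least $1-\varepsilon$. Block $c$ consists of the $B$ symbols
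$$\big(C(\mathsf{cell}_{\pi_1(c)})_{t,1},\ \dots,\ C(\mathsf{cell}_{\pi_d(c)})_{t,d},\ K(\mathsf{vk}_c)_t\big)\in\Sigma,\qquad t\in[B].$$
The last coordinates of these symbols form the *key track* of the block.

6. *Output.* Apply $\varphi$ to every symbol, and concatenate the $m$ blocks.

**Construction 4 (The decoder).** The input is a word $w'$. If any step cannot be carried out, output $0^n$.

1. *Candidates.* Round each $\varphi$-segment of $w'$ to a nearest codeword of $\varphi$. For each $c$, assemble the received version of $C(\mathsf{cell}_c)$ and list-decode it. Parse each result as $(\mathsf{vk},V,z,\sigma)$. If $\sigma$ is a valid signature of $(1,V,z)$ under $\mathsf{vk}$, call the triple $(\mathsf{vk},V,z)$ a *candidate at $c$*.

2. *Choosing a component.* Join two candidates at neighboring indices if each lists the other's key in the corresponding entries of its $V$. Let $e_c(\mathsf{vk})$ be the least relative distance from block $c$ of $w'$ to the $\varphi$-encoding of a string in $\Sigma^B$ with key track $K(\mathsf{vk})$. This can be computed symbol by symbol.

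   The *cost* of a connected component is the average over $c\in[m]$ of the least $e_c(\mathsf{vk})$ among its candidates at $c$. An index at which it has no candidate contributes $1$. Choose a component of least cost, and require that it has at most one candidate per index. Read the pieces of $x^0,\dots,x^{J-1},F$ from its candidates, and mark all other pieces as erased.

3. *Listing links.* Let $T\subseteq[M]$ consist of the positions of $F$ that are one or erased. Require $|T|\le M/2$. Starting from the empty string, extend all current strings by one bit in both ways, and keep an extension $s$ only if $\Gamma(s)\subseteq T$. Continue up to the length of a link, and call the final list $\mathcal L$.

4. *Following the cycle.* Start with the index and key of any candidate in the chosen component. Given the key $\mathsf{vk}$ for index $c$, find $(u,\mathsf{vk}',\sigma)\in\mathcal L$ such that $\sigma$ is a valid signature of $(0,u,\mathsf{vk}')$ under $\mathsf{vk}$. Take $u$ as $x^J[c]$, and $\mathsf{vk}'$ as the key for index $c+1$. Do this $m$ times.

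5. *Solving.* For $j=J-1,\dots,0$, solve $G_jx^j=x^{j+1}$ for the erased entries of $x^j$. Output the first $n$ bits of $x^0$.

By Lemma A.6, fewer than $M^2$ strings survive each round of Step 3. Hence the decoder runs in polynomial time on every input.

**Theorem 5.** *Assume that one-way functions exist, and fix constants $\alpha,\eta>0$. With suitable parameters, and for all large $n$, Constructions 3 and 4 give an $L$-local wrapper with $L\le n^\alpha$, with $\rho\le n$, and with tolerance $p$, in each of the following cases.*

1. *For any $0<p<1/2$, over a constant-size alphabet, with rate at least $1-p-\eta$.*
2. *For any $0<p<1/4$, over the binary alphabet, with rate at least*
$$\max_{2p<\delta<1/2}\big(1-H_2(\delta)\big)\Big(1-\frac{2p}{\delta}\Big)-\eta .$$

*If subexponentially hard one-way functions exist, one can take $L=\operatorname{polylog}(n)$. Under either assumption, all $x,x',r$ satisfy*
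$$\mathsf{HD}(x,x')/L\ \le\ \mathsf{HD}\big(\mathsf{Enc}(x;r),\mathsf{Enc}(x';r)\big)\ \le\ L\cdot\mathsf{HD}(x,x'). \tag{3}$$

*Proof.* We begin with rate and locality, which do not depend on security.

**Claim 6.** *We have $\rho\le n$. The rate is at least $1-q-O(\varepsilon)$ times the rate of $\varphi$.*

*Proof.* By (2), $\rho=m\ell\le n/\ell$. The total length of the cells is
$$mD=\sum_{j<J}n_j+M+(2d+2)\ell m\ \le\ \frac n{1-\varepsilon}+\varepsilon n+O\big((J+\ell)m\big)\ \le\ (1+4\varepsilon)n .$$
Before $\varphi$ is applied there are $mB$ symbols of $\Sigma$, and
$$mB\log|\Sigma|\le(1+\varepsilon)\,mBd\log|\Sigma_0|\le\frac{(1+\varepsilon)\,mD}{1-q-4\varepsilon}\le\frac{(1+\varepsilon)(1+4\varepsilon)}{1-q-4\varepsilon}\,n .\qquad\square$$

**Claim 7.** *The encoder is $L$-local and satisfies (3), for some $L=\ell^{O(1)}$.*

*Proof.* By (2) and the bound on $mD$, both $D$ and $B$ are $\ell^{O(1)}$. Changes propagate as follows.

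- Changing one link changes at most $6\ell\Delta$ bits of $F$.
- Changing one bit of $x^0,\dots,x^{J-1}$ or $F$ changes one cell, including its signature.
- Changing one cell or one key track changes $O(B)$ output symbols.

Flipping a bit of $x$ changes at most $d_0^{\,j}$ bits of $x^j$, and hence at most $d_0^{\,J}$ links. So it changes at most $(J+6\ell\Delta)d_0^{\,J}$ cells. This is $\ell^{O(1)}$, because $J=O(\log\ell)$.

Flipping a bit of $r_c$ changes only the $c$-th key pair. This pair is used in $\mathsf{link}_{c-1}$ and $\mathsf{link}_c$, in $\mathsf{cell}_c$ and the cells of its at most $2d$ neighbors, and in one key track. Again $\ell^{O(1)}$ output symbols change.

This proves locality, and with it the upper bound in (3). For the lower bound, at least $\mathsf{HD}(x,x')/D$ cells differ. The maps $C$ and $\varphi$ are injective, and a symbol of $\Sigma$ serves at most $d$ cells. So at least $\mathsf{HD}(x,x')/(Dd)$ output symbols differ, and we may take $L\ge Dd$. $\square$

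We turn to tolerance. Fix $x$ and an efficient attacker $\mathsf A$, and let $w=\mathsf{Enc}(x;r)$ and $w'=\mathsf A(w)$. Every string that the decoder lists in Step 1, or places in $\mathcal L$, specifies a message and a purported signature. Let $\mathsf{Forge}$ be the event that, for some $c$, one of these signatures is valid under $\mathsf{vk}_c$ for a message that the encoder did not sign with $\mathsf{sk}_c$.

**Claim 8.** *The probability of $\mathsf{Forge}$ is negligible.*

*Proof.* We build a forger. It picks a uniform $c\in[m]$, uses its challenge key as $\mathsf{vk}_c$, and generates the other key pairs itself. It computes $w$ with two signing queries, first for $\mathsf{link}_c$ and then for $\mathsf{cell}_c$. It runs $\mathsf A$ and the decoder, and scans the lists for a new message with a valid signature under $\mathsf{vk}_c$.

The simulation is perfect, so the forger succeeds with probability at least $\Pr[\mathsf{Forge}]/m$. Its size is that of $\mathsf A$ plus a fixed polynomial. Lemma A.1 therefore gives a negligible bound that does not depend on $x$. $\square$

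From now on, assume that $\mathsf{HD}(w,w')\le pN$ and that $\mathsf{Forge}$ does not occur. We show that $\mathsf{Dec}(w')=x$. Call an index $c$ *good* if $\mathsf{cell}_c$ appears in the list decoded for $c$.

**Claim 9.** *Some set of at least $(1-\beta)m$ good indices is connected in the neighbor graph.*

*Proof.* Let $f(c)$ be the fraction of $\Sigma$-symbols of block $c$ that are wrong after rounding, and let $\bar f$ be the mean of $f$. We have $\bar f\le q$. This is immediate in the large-alphabet case. In the binary case, it holds because a wrongly rounded segment contains at least a fraction $\delta/2$ of errors.

Let $P$ be the averaging operator of Lemma A.3. Symbol $(t,a)$ of $C(\mathsf{cell}_c)$ is stored in block $\pi_a^{-1}(c)$. Hence the fraction of errors in the received version of $C(\mathsf{cell}_c)$ is at most $(Pf)(c)$. An index that is not good must therefore satisfy $(Pf)(c)>\bar f+\varepsilon$. Since
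$$\|Pf-\bar f\|_2^2\le\theta^2\|f-\bar f\|_2^2\le\theta^2m,$$
at most $\theta^2m/\varepsilon^2\le\beta m/3$ indices are not good.

Suppose that every component of the graph induced on the good indices has size less than $(1-\beta)m$. Then we can split the good indices into sets $U,U'$ with no edge between them, each of size at least $\beta m/3$. Indeed, if some component has size at least $\beta m/3$, let $U$ be that component. Otherwise, add components to $U$ until its size first reaches $\beta m/3$, at which point it is below $2\beta m/3$. In both cases the remainder $U'$ is large enough. Now
$$0=\langle 1_{U'},P1_U\rangle\ \ge\ \frac{|U||U'|}{m}-\theta\sqrt{|U||U'|}.$$
This gives $\beta m/3\le\sqrt{|U||U'|}\le\theta m$, contradicting $\theta=\varepsilon\beta/4$. $\square$

Call a candidate at $c$ *true* if its key is $\mathsf{vk}_c$, and *false* otherwise. Since $\mathsf{Forge}$ does not occur, the only possible true candidate at $c$ is $(\mathsf{vk}_c,V_c,z_c)$.

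**Claim 10.** *The component chosen in Step 2 consists of true candidates, and it covers at least $(1-\beta)m$ indices.*

*Proof.* A true candidate lists the true keys of its neighbors, so every candidate joined to it is true. Thus each component is entirely true or entirely false. True candidates at neighboring indices are always joined. By Claim 9, some true component $\mathcal C$ covers at least $(1-\beta)m$ indices.

Let $e_c$ be the relative distance between block $c$ of $w$ and block $c$ of $w'$. The mean of the $e_c$ is at most $p$, and $e_c(\mathsf{vk}_c)\le e_c$. So $\mathcal C$ has cost at most $p+\beta$.

Any other true component covers at most $\beta m$ indices. Its cost is at least $1-\beta>p+\beta$.

Finally, let $\mathsf{vk}\ne\mathsf{vk}_c$. Any $\varphi$-encoded block with key track $K(\mathsf{vk})$ is at relative distance at least $\delta(1-\varepsilon)\ge\delta-\varepsilon$ from block $c$ of $w$. The triangle inequality gives $e_c(\mathsf{vk})\ge\delta-\varepsilon-e_c$. The contribution $1$ of an uncovered index obeys the same bound. By (1), a false component thus has cost at least
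$$\delta-\varepsilon-p>p+\varepsilon\ge p+\beta .$$
Hence $\mathcal C$ is the unique component of least cost. $\square$

**Claim 11.** *Steps 3–5 recover $x$.*

*Proof.* By Claim 10, at most a fraction $\beta$ of each of $x^0,\dots,x^{J-1},F$ is erased, and all other entries are correct.

The filter has at most $3\ell\Delta m\le3M/\ell\le M/4$ ones. Since $\beta\le1/4$, we get $|T|\le M/2$, so Step 3 is carried out. The set $T$ contains every position where $F$ is one, whether or not that position was erased. Therefore every prefix of every link survives, and $\mathcal L$ contains all $m$ links.

Step 4 starts from a true key. Suppose that it holds the true key $\mathsf{vk}_c$ at index $c$. A suitable entry of $\mathcal L$ exists, namely $\mathsf{link}_c$. The only message beginning with $0$ that was signed with $\mathsf{sk}_c$ is $(0,x^J[c],\mathsf{vk}_{c+1})$. Since $\mathsf{Forge}$ does not occur, every suitable entry contains exactly these values. By induction around the cycle, Step 4 recovers $x^J$.

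In Step 5, suppose that $x^{j+1}$ is correct. The true $x^j$ solves the system. The at most $\beta n_j$ columns of $G_j$ at the erased positions are linearly independent, so the solution is unique. Descending to $j=0$ recovers $x$. $\square$

Claims 8–11 establish tolerance $p$. Claim 6 gives the stated rates when $\varepsilon$ is small enough and, in the binary case, $\delta$ is the maximizer. The exponent in Claim 7 does not depend on $\ell$. So we can choose $\ell$ last, by Lemma A.1, to obtain $L\le n^\alpha$, or $L=\operatorname{polylog}(n)$ under subexponential hardness. This proves Theorem 5. $\blacksquare$

### 3.2 Wrapping a Learning Problem Without Tamper Detection

Call a distribution on strings *$\sigma$-concentrated* if every real function $f$ that is 1-Lipschitz in Hamming distance satisfies
$$\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{\sigma^2t^2/2}\qquad\text{for all } t\in\mathbb R .$$
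By the bounded differences inequality, a string of $k$ independent bits is $(\sqrt k/2)$-concentrated.

**Theorem 12.** *Take a binary wrapper from Theorem 5, and any problem $\mathsf Q$ with instances in $\{0,1\}^n$. Let $\mathsf P$ be the problem with examples $(\mathsf{Enc}(x;r),y)$, where $(x,y)$ is drawn from $\mathsf Q$ and $r$ is fresh and uniform.*

1. *For every $h:\{0,1\}^n\to\mathcal Y$ with polynomial-size circuits, the classifier $h\circ\mathsf{Dec}$ has computational risk at most $\mathsf{Risk}_{\mathsf Q}(h)$ at budget $pN$. This holds even if the attacker is given its description.*

2. *For every classifier $g$ for $\mathsf P$ and every $b$,*
$$\mathsf{AdvRisk}_{\mathsf P,Lb}(g)\ \ge\ \min_h\mathsf{AdvRisk}_{\mathsf Q,b}(h).$$
*If $g$ never outputs $\star$, the minimum may be restricted to classifiers that never do.*

3. *If the instances of $\mathsf Q$ are $\sigma$-concentrated, then those of $\mathsf P$ are $\sigma'$-concentrated, where $\sigma'=L\sqrt{\sigma^2+n/4}$. In that case, let $0<\gamma\le1/2$ and $b=2\sigma'\sqrt{2\ln(1/\gamma)}$. Every $g$ that never outputs $\star$ satisfies*
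$$\mathsf{AdvRisk}_{\mathsf P,b}(g)\ \ge\ 1-\max_{y_0\in\mathcal Y}\Pr[y=y_0]-|\mathcal Y|\gamma .$$

The robust classifier of Part 1 is no harder to learn than $h$. One decodes the training set and runs any learner for $\mathsf Q$.

*Proof.* For Part 1, the attacker can win only if $h(x)\ne y$, or if it finds $w'$ within its budget with $\mathsf{Dec}(w')\neq x$. Its classifier oracle has a polynomial-size circuit. By averaging, we may hard-wire $(x,y)$ and the answers of its sampling oracle, all of which are independent of $r$. Definition 1 then shows that the second event has negligible probability.

For Part 2, define $h_r(x)=g(\mathsf{Enc}(x;r))$. Suppose $x'$ wins against $h_r$ on $(x,y)$ with budget $b$. By (3), $\mathsf{Enc}(x';r)$ wins against $g$ on $(\mathsf{Enc}(x;r),y)$ with budget $Lb$. An unbounded attacker finds a winning point whenever one exists. Hence $\mathsf{AdvRisk}_{\mathsf P,Lb}(g)\ge\mathbb E_r\,\mathsf{AdvRisk}_{\mathsf Q,b}(h_r)$.

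For Part 3, let $f$ be 1-Lipschitz, and put $\Phi(x,r)=f(\mathsf{Enc}(x;r))$. For each $x$, the function $\Phi(x,\cdot)$ is $L$-Lipschitz in at most $n$ independent bits. The function $x\mapsto\mathbb E_r\Phi(x,r)$ is also $L$-Lipschitz. Taking the expectation first over $r$ and then over $x$ gives
$$\mathbb E\,e^{t(\Phi-\mathbb E\Phi)}\le e^{L^2nt^2/8}\,e^{L^2\sigma^2t^2/2}=e^{\sigma'^2t^2/2}.$$
So $f$ deviates from its mean by at least $u$, in either given direction, with probability at most $e^{-u^2/(2\sigma'^2)}$.

For all labels $y_0$ except at most one, the set $\{g\ne y_0\}$ has probability at least $1/2$. Fix such a label, and let $f$ be the distance to this set. Since $\Pr[f=0]\ge\gamma$, the lower tail bound gives $\mathbb Ef\le b/2$. The upper tail bound then gives $\Pr[f>b]\le\gamma$. The attacker wins on every example with label $y_0$ and $f\le b$. Summing over the labels, and giving up on the exceptional one, proves the bound. $\blacksquare$

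## 4 One-Way Functions from Correction Without Distance

Garg et al. derive average-case hardness of $\mathbf{NP}$ from computational robustness, and ask whether one-way functions follow as well. For local wrappers they do.

**Theorem 13.** *If there is an $L$-local wrapper with tolerance $p$ such that $L\le pN$ for all large $n$, then one-way functions exist.*

*Proof.* Let $x_0=0^n$ and $x_1=10^{n-1}$. Define the efficiently computable function
$$f_n(r)=\begin{cases}\mathsf{Enc}(x_0;r)&\text{if }\mathsf{Dec}(\mathsf{Enc}(x_1;r))=x_1,\\ \bot&\text{otherwise.}\end{cases}$$
Applying tolerance to the attacker that changes nothing shows that $\Pr_r[f_n(r)=\bot]$ is negligible.

Suppose a polynomial-size circuit inverts $f_n$ with non-negligible probability. Given $w=\mathsf{Enc}(x_0;r)$, an attacker runs this circuit on $w$ to get $r'$, and outputs $w'=\mathsf{Enc}(x_1;r')$. With non-negligible probability, $f_n(r')=w\ne\bot$. In that case $w=\mathsf{Enc}(x_0;r')$, so $\mathsf{HD}(w,w')\le L\le pN$. Also $\mathsf{Dec}(w')=x_1\ne x_0$. This contradicts tolerance.

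Thus the family $f_n$ is one-way, and the usual padding turns it into a single one-way function. $\blacksquare$

We also record the limits on the parameters. The arguments are standard; compare [SW25] for the first two and [MCW14] for the third.

**Proposition 14.** *Consider an $L$-local wrapper with constant tolerance $p\in(0,1)$.*

1. *Its rate is at most $1-p+o(1)$.*
2. *We have $p\le1/2$, and $p\le1/4$ if the alphabet is binary.*
3. *We have $L=\omega(\log n)$.*

*Proof.* For Part 1, the attacker overwrites the first $\lfloor pN\rfloor$ symbols with a fixed symbol. Every message must remain a possible output of the decoder, so $2^n\le|\mathcal A|^{N-\lfloor pN\rfloor}$. In particular, $N=\Omega(n)$.

For Part 2, let $w$ and $w^*$ be independent encodings of independent uniform messages. The attacker receives $w$, samples $w^*$, and outputs a midpoint chosen as a function of the unordered pair. Suppose the messages differ and $\mathsf{HD}(w,w^*)\le2pN-1$. Then the midpoint is within $pN$ of both words, and it is decoded incorrectly for at least one of them. By symmetry, the attacker succeeds with at least half the probability of this event.

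If $p>1/2$, the distance condition always holds for large $n$. Over the binary alphabet we have $\mathbb E\,\mathsf{HD}(w,w^*)\le N/2$, so for $p>1/4$ it holds with constant probability by Markov's inequality. Fixing the message and the attacker's coins by averaging contradicts tolerance.

For Part 3, the attacker selects each position independently with probability $p/2$ and overwrites it with a fixed symbol. It exceeds its budget with probability at most $e^{-pN/6}$. With $x_0,x_1$ as above, the words $\mathsf{Enc}(x_0;r)$ and $\mathsf{Enc}(x_1;r)$ differ in at most $L$ positions. If all of these are selected, the two attacked words coincide. So the success probabilities against $x_0$ and $x_1$ sum to at least $(p/2)^L-e^{-pN/6}$. This sum is negligible, which forces $L=\omega(\log n)$. $\blacksquare$

## 5 Conclusion

Against efficient attackers, error correction does not require codewords to be far apart. A wrapper can keep neighboring instances close and still undo a constant fraction of changes, exactly when one-way functions exist. We leave three questions open.

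- Can a local binary wrapper reach rate $1-H_2(p)$?
- Under exponential hardness, can the locality approach the $\omega(\log n)$ bound of Proposition 14?
- Is there an analogous wrapper for real-valued instances under Euclidean distance?

## Appendix A: Useful Tools

All objects below can be constructed and evaluated in deterministic polynomial time.

**Lemma A.1 (Short signatures [NY89, Rom90]; see [Gol04, Chapter 6]).** *If one-way functions exist, then for every $\alpha_0>0$ there is a scheme $(\mathsf{KGen},\mathsf{Sign},\mathsf{Verify})$ for messages of at most $n$ bits with the following properties.*

- *The coins of $\mathsf{KGen}$, the verification keys and the signatures all have length $\ell$, where $\log n\le\ell\le n^{\alpha_0}$.*
- *Signing and verification are deterministic, and honest signatures always verify.*
- *A circuit of size $\operatorname{poly}(n)$, given the verification key and a signing oracle, outputs a valid signature on a new message with probability $\operatorname{negl}(n)$.*

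*With subexponentially hard one-way functions, one can take $\ell=\operatorname{polylog}(n)$.*

This is the usual hash-and-sign scheme, run with a security parameter that is a small power of $n$ or a large power of $\log n$, respectively. A pseudorandom function makes signing deterministic.

**Lemma A.2 (Sparse parity checks [SS96]).** *For every $\varepsilon>0$ there are $d_0$ and $\beta>0$ such that, for every large $k$, there is a matrix over $\mathbb F_2$ with $k$ columns and at most $\varepsilon k$ rows with the following properties. Each column has at most $d_0$ ones, and every set of at most $\beta k$ columns is linearly independent.*

These are parity-check matrices of high-rate expander codes. Deleting columns gives all large lengths.

**Lemma A.3 (Expanders; see [Alo21]).** *For every $\theta>0$ there is $d$ such that, for every large $m$, there are permutations $\pi_1,\dots,\pi_d$ of $[m]$ for which the operator*
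$$(Pf)(c)=\frac1d\sum_{a=1}^d f(\pi_a^{-1}(c))$$
*satisfies $\|Pf\|_2\le\theta\|f\|_2$ whenever $f$ has mean zero.*

The permutations are obtained by splitting the bipartite double cover of a regular spectral expander into perfect matchings.

**Lemma A.4 (List decoding at capacity [GR08]).** *For all constants $\tau,\varepsilon>0$ with $\tau+\varepsilon<1$, there is a constant-size alphabet $\Sigma_0$ with the following property. For every large message length there is a code over $\Sigma_0$ of rate at least $1-\tau-\varepsilon$, such that all messages whose codewords lie within relative distance $\tau$ of a given word can be listed in polynomial time.*

**Lemma A.5 (Codes of large distance [ABNNR92]).** *For every $\varepsilon>0$ there are a constant-size alphabet $\Sigma_1$ and a constant $c$ such that, for all large $\ell$ and all $B\ge c\ell$, there is a code $K:\{0,1\}^\ell\to\Sigma_1^B$ of relative distance at least $1-\varepsilon$.*

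**Lemma A.6 (Dispersers, from [GUV09]).** *Let $M$ be a power of two, and let $u\ge2\log M$. Each binary string $s$ of length at most $u$ can be assigned a set $\Gamma(s)\subseteq[M]$ of size $u^{O(1)}$ with the following property. For every $T\subseteq[M]$ with $|T|\le M/2$, fewer than $M^2$ strings satisfy $\Gamma(s)\subseteq T$.*

*Proof.* Guruswami, Umans and Vadhan construct an extractor for $(u+1)$-bit sources of min-entropy $2\log M$, with seed length $O(\log u)$, output length $\log M$ and error $1/4$. Pad $s$ injectively to $s10\cdots0\in\{0,1\}^{u+1}$, and let $\Gamma(s)$ be the set of outputs on this string over all seeds.

If $M^2$ strings satisfied $\Gamma(s)\subseteq T$, the extractor would map the uniform distribution on them into $T$. Its output would then be at statistical distance at least $1/2$ from uniform, a contradiction. $\square$
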